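# A Rényi Divergence Determines the High-Probability Regret of CVaR Stackelberg Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest regret that a cooperating leader and follower, with $A$ and $B$ actions, can guarantee with probability $1-\delta$ over $K$ rounds under a lower-tail CVaR objective. For every level $\tau\le 1/2$, it is given by an explicit formula involving a Rényi divergence of order $1/(AB)$, up to an additive $O(\sqrt{ABK/\tau})$ that does not depend on $\delta$. The formula is asymptotically exact as $K\to\infty$ and $\delta\to0$, uniformly in $A$, $B$ and $\tau$. It gives the optimal exponent for the probability of linear regret, and at long horizons it reduces to $\sqrt{2(1-\tau)(AB-1)K\log(1/\delta)/\tau}$. A deterministic leader-follower index policy attains it. The same policy, suitably tuned, attains the optimal long-horizon constant for every bounded risk-averse spectrum.

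## 1. Introduction

In a hierarchical system, one agent commits to an action and a second responds to it. When rare failures matter, the two agents may judge a pair of actions by its conditional value-at-risk (CVaR) or by another spectral risk measure (Rockafellar and Uryasev, 2000; Acerbi, 2002). Such agents will also care about rare failures of the learning process itself. This leads to the question of how much regret they must accept at a given confidence.

Anonymous (2026) introduced cooperative Stackelberg bandits with a CVaR objective. Their algorithm has, with probability $1-\delta$, a regret bound with leading term

$$2\sqrt{\frac{10ABK\log(2ABK|\mathcal C|/\delta)}{\tau}},$$

where $\mathcal C$ is a grid with order $K$ points. Their lower bound, $\frac1{40e}\sqrt{(AB-1)K/\tau}$, holds in expectation and does not involve $\delta$. The two bounds differ by a large constant and by logarithms of $AB$, $K$ and $1/\delta$.

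We close this gap. Let $M=AB$ and $\tau\le1/2$, and let $q_0$ be the smallest $q\in[0,\tau]$ with

$$q^{1/M}\tau^{1-1/M}+(1-q)^{1/M}(1-\tau)^{1-1/M}\ge\delta^{1/K}.$$

Theorems 3 and 9 show that the best regret guarantee $\mathcal R_\tau(K,\delta)$ satisfies

$$-8\sqrt{\frac{(M-1)K}{\tau}}\le \mathcal R_\tau(K,\delta)-K\Big(1-\frac1M\Big)\Big(1-\frac{q_0}\tau\Big)\le42\sqrt{\frac{(M-1)K}{\tau}}$$

for all $M\ge2$, $K\ge1$ and $\delta\in(0,1)$.

There is no burn-in condition. In particular, the result covers horizons with $K\tau$ of order $M\log(1/\delta)$, where tail events are scarce and a variance-based formula gives the wrong constant. The main step is a concavity property (Lemma 8). It implies that, for our index, an even split of the rounds is the worst case, and this is the split used by the lower bound.

## 2. Model

The action sets $\mathcal A$ and $\mathcal B$ have sizes $A$ and $B$. Each pair $x=(a,b)$ has an unknown reward law $\nu(x)$ on $[0,1]$. In round $k\le K$, the leader plays $a_k$, and the follower sees it and plays $b_k$. Both then see $x_k=(a_k,b_k)$ and a fresh reward from $\nu(x_k)$. They exchange no messages. Throughout,

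$$M=AB\ge2,\qquad d=M-1,\qquad L=\log(1/\delta),\qquad \delta\in(0,1).$$

A spectrum is a bounded function $\phi\ge0$ on $[0,1]$ with integral one. It is *risk-averse* if it is nonincreasing. With $g(t)=\int_0^t\phi$, the utility of a distribution function $F$ is

$$u(F)=\int_0^1\phi(t)F^{-1}(t)\,dt=\int_0^1\big(1-g(F(y))\big)\,dy. \tag{1}$$

We write $u(x)$ for the utility of $\nu(x)$, and set

$$C_\phi=\|\phi\|_\infty,\qquad \sigma=\operatorname*{ess\,sup}_{t}\ \phi(t)\sqrt{t(1-t)}.$$

CVaR at level $\tau$ has $g(t)=\min\{t/\tau,1\}$. For $\tau\le1/2$ it has $\sigma^2=(1-\tau)/\tau$.

Fix a maximizer $x^\star$ of $u$. The regret and its minimax quantile are

$$\mathrm{Reg}_\phi(K)=\sum_{k=1}^K\big(u(x^\star)-u(x_k)\big),$$

$$\mathcal R_\phi(K,\delta)=\inf\big\{r:\text{some algorithm has }\Pr\nolimits_\nu(\mathrm{Reg}_\phi(K)>r)\le\delta\text{ for all }\nu\big\}.$$

For CVaR we use the subscript $\tau$. The *failure probability* of a Bernoulli reward is its probability of being zero. The Bernoulli relative entropy has the representation

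$$\mathrm{kl}(p,q)=\int_{\min\{p,q\}}^{\max\{p,q\}}\frac{|p-t|}{t(1-t)}\,dt. \tag{2}$$

We write $\operatorname{logit}t=\log(t/(1-t))$ and use the convention $0\cdot\infty=0$.

## 3. Lower Bound

The lower bounds hold even for centralized, randomized algorithms. Fix $\tau\le1/2$. For $\beta\in(0,1)$ and $q\in[0,\tau]$, define

$$D_\beta(q)=-\log\big(q^\beta\tau^{1-\beta}+(1-q)^\beta(1-\tau)^{1-\beta}\big).$$

This is $1-\beta$ times the Rényi divergence of order $\beta$ between $\mathrm{Ber}(q)$ and $\mathrm{Ber}(\tau)$. Put $D=D_{1/M}$ and

$$V(L)=\frac{dK}M\max\Big\{1-\frac q\tau:\ q\in[0,\tau],\ KD(q)\le L\Big\}. \tag{3}$$

The maximizer is the number $q_0$ from the introduction.

**Lemma 1 (Rényi geometry)** *The function $D_\beta$ is strictly convex and decreasing on $[0,\tau]$, and*

$$D_\beta(q)=\min_{p\in[0,1]}\big\{\beta\,\mathrm{kl}(p,q)+(1-\beta)\,\mathrm{kl}(p,\tau)\big\}.$$

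*For $q>0$, the minimizer $p$ satisfies*

$$\operatorname{logit}p=\beta\operatorname{logit}q+(1-\beta)\operatorname{logit}\tau,\qquad -D_\beta'(q)=\frac{\beta(p-q)}{q(1-q)}.$$

*The function $V$ is concave and nondecreasing, and*

$$\sqrt{\frac{2(1-\tau)dKL}\tau}-\frac{2ML}\tau\le V(L)\le\sqrt{\frac{2(1-\tau)dKL}\tau}. \tag{4}$$

The hard instance hides one safe pair among $d$ unsafe ones. We compare it with an environment in which all pairs share an intermediate failure probability.

**Lemma 2 (hidden safe pair)** *Let $0<q<\tau$, $h\ge1$ and $s=\frac dM(\operatorname{logit}\tau-\operatorname{logit}q)$. For every algorithm there is a Bernoulli instance, with failure probability $q$ at one pair and $\tau$ at the others, on which*

$$\Pr\Big(\mathrm{Reg}_\tau(K)\ge\Big(1-\frac q\tau\Big)\Big(\frac{dK}M-h\Big)\Big)\ge\exp\Big(-KD(q)-\frac{K(6+s)}{4dh}\Big).$$

**Theorem 3 (CVaR lower bound)** *Let $\tau\le1/2$. For every algorithm there is a Bernoulli instance, with all failure probabilities at most $\tau$, on which*

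$$\Pr\Big(\mathrm{Reg}_\tau(K)\ge V(L)-8\sqrt{dK/\tau}\Big)>\delta.$$

*Hence $\mathcal R_\tau(K,\delta)\ge V(L)-8\sqrt{dK/\tau}$.*

**Corollary 4 (spectral lower bound)** *For every risk-averse spectrum,*

$$\mathcal R_\phi(K,\delta)\ge\sigma\sqrt{dK}\,\big(\sqrt{2L}-12\big)-2C_\phi ML.$$

## 4. A Decentralized Penalized-Likelihood Index

The index rewards utility and penalizes departure from the data. Its tuning depends on the function

$$H_\mu(w)=\frac w{1+w}\sup_{p,q,q'\in[0,1]}\big\{g(q')-g(q)-\mu w\,\mathrm{kl}(p,q)-\mu\,\mathrm{kl}(p,q')\big\},\qquad w>0. \tag{5}$$

Call a triple $(\mu,c,\kappa)$ of nonnegative numbers *admissible* if $H_\mu(w)\le c+\kappa w$ for all $w>0$.

Let $\widehat F_{x,n}$ be the empirical distribution function of the first $n$ rewards of pair $x$. Put $n_0=K/d$ and $w_n=n/(K-n)$. Set $U_0(x)=+\infty$, and for $1\le n<K$ define

$$\widetilde U_n(x)=\int_0^1\max_{q\in[0,1]}\big\{1-g(q)-\mu w_n\,\mathrm{kl}(\widehat F_{x,n}(y),q)\big\}\,dy,$$

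$$U_n(x)=\widetilde U_n(x)-\frac{\kappa K}{K-n}+\frac{8\sigma\sqrt{n_0}}n. \tag{6}$$

The integral is a finite sum over the gaps between sorted rewards, so no grid is needed. For CVaR, the inner maximization reduces to a quadratic equation.

> **Algorithm 1: Stackelberg Penalized-Likelihood Index**
>
> **Input:** spectrum $\phi$, horizon $K$, admissible triple $(\mu,c,\kappa)$.
>
> Each agent stores $U(x)=U_{N(x)}(x)$, where $N(x)$ counts past plays of $x$. Ties are broken in a fixed order. In each round:
>
> 1. The leader plays $a_k\in\arg\max_a\max_bU(a,b)$.
> 2. The follower sees $a_k$ and plays $b_k\in\arg\max_bU(a_k,b)$.
> 3. Both record the reward and recompute the entry of $(a_k,b_k)$ by (6).

For the analysis, give each pair an independent infinite sequence of rewards. Let $F_x$ be the distribution function of $\nu(x)$, and write

$$J_n(x)=\int_0^1\mathrm{kl}\big(\widehat F_{x,n}(y),F_x(y)\big)\,dy,\qquad L_+=\big(\sqrt L+\sqrt{3/2}\big)^2.$$

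**Lemma 5 (utility and divergence)** *Let $p,q\in[0,1]$ and $k=\mathrm{kl}(p,q)$. Then*

$$|g(p)-g(q)|\le\min\big\{2\sigma\sqrt k,\ \sigma\sqrt{2k}+2C_\phi k\big\}.$$

*If $\phi$ is risk-averse, then also $g(p)-g(q)\le\sigma\sqrt{2k}$.*

**Lemma 6 (shared deviation budget)** *With probability at least $1-\delta$, there are numbers $\xi_x,\zeta_x\ge0$ with $\sum_x\xi_x^2\le2L_+$, $\sum_x\zeta_x^2\le2d$ and $\zeta_{x^\star}=0$ such that, for all $x$ and all $n\ge1$,*

$$\sqrt{2J_n(x)}\le\frac{\xi_x+\zeta_x}{\sqrt n}+\frac52\Big(\frac1{\sqrt{n_0}}+\frac{\sqrt{n_0}}n\Big).$$

**Lemma 7 (regret of an admissible triple)** *For any spectrum, on the event of Lemma 6, Algorithm 1 satisfies*

$$\mathrm{Reg}_\phi(K)\le K(dc+\kappa)+\mu L_++38\sigma\sqrt{dK}.$$

The first term is $dK$ times the height of the line $c+\kappa w$ at $w=1/d$, which corresponds to $n=K/M$. The next lemma shows that an admissible line can touch $H_\mu$ at that point.

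**Lemma 8 (concavity in the allocation odds)** *For CVaR with $\tau\le1/2$ and every $\mu\ge0$, the function $H_\mu$ is concave on $(0,\infty)$. With $\beta=w/(1+w)$,*

$$H_\mu(w)=\beta\max_{0\le q\le\tau}\Big\{1-\frac q\tau-\mu(1+w)D_\beta(q)\Big\}. \tag{7}$$

**Theorem 9 (CVaR upper bound)** *Let $\tau\le1/2$. Let $\mu\ge0$ be a supergradient of $V$ at $L_+$, and let $c+\kappa w$ be a supporting line of $H_\mu$ at $w=1/d$. Then $(\mu,c,\kappa)$ is admissible. On every instance, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Reg}_\tau(K)\le V(L)+42\sqrt{dK/\tau}.$$

**Corollary 10 (exact asymptotics)** *Let $\tau\le1/2$.*

*(i) If $K\to\infty$ and $\delta\to0$, with $A$, $B$ and $\tau$ varying arbitrarily, then $\mathcal R_\tau(K,\delta)/V(L)\to1$.*

*(ii) If also $K\tau/(ML)\to\infty$, then*

$$\mathcal R_\tau(K,\delta)=(1+o(1))\sqrt{\frac{2(1-\tau)(AB-1)K\log(1/\delta)}\tau}.$$

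*(iii) For fixed $A$, $B$, $\tau$ and $0<r<d/M$,*

$$\lim_{K\to\infty}-\frac1K\log\ \inf_{\rm algorithms}\ \sup_\nu\ \Pr\nolimits_\nu\big(\mathrm{Reg}_\tau(K)>rK\big)=D\big(\tau(1-rM/d)\big).$$

**Corollary 11 (spectral upper bound)** *Let $\phi$ be risk-averse. Take $\mu=2C_\phi+\sigma\sqrt{dK/(2L_+)}$, $c=\sigma^2/(2\mu-4C_\phi)$ and $\kappa=0$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Reg}_\phi(K)\le\sigma\sqrt{dK}\,\big(\sqrt{2L}+40\big)+C_\phi(4L+6).$$

*Hence, for fixed $\phi$, we have $\mathcal R_\phi(K,\delta)=(1+o(1))\,\sigma\sqrt{2dKL}$ when $\delta\to0$ and $K/(ML)\to\infty$.*

Corollary 11 includes CVaR with $\tau>1/2$, for which $\sigma=1/(2\tau)$.

**Relation to prior work.** The model and the shared table are due to Anonymous (2026). For a single agent with $M$ arms, Wang et al. (2023) prove a CVaR bound with leading term $4\sqrt{MK/\tau}\log(MK/\delta)$ and an expected-regret lower bound of order $\sqrt{MK/\tau}$. Chen (2026) removes a continuity assumption from their extension to MDPs, with logarithmic factors remaining.

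For the mean, high-probability lower bounds go back to Gerchinovitz and Lattimore (2016). Bongole et al. (2025) formulate minimax quantiles for interactive problems and obtain a lower bound of order $\sqrt{KL}$ for two Gaussian arms. A tuned bound of Lee and Oh (2026) has leading term $\sqrt{6MK\log(4/\delta)}$ under unit sub-Gaussian noise. None of these results gives matching constants.

Several of our tools have precedents. Penalized-likelihood optimism originates in reward-biased estimation (Kumar and Becker, 1982), and optimism on the distribution function appears in Tamkin et al. (2019). Bonuses of order $1/n$ are analyzed by Lee and Oh (2026). Peeling around the scale $K/M$ follows MOSS (Audibert and Bubeck, 2009). Matching a two-point lower bound by convex duality is in the spirit of Juditsky and Nemirovski (2009).

## 5. Numerical Illustration

Table 1 evaluates the exponent in Corollary 10(iii) for $A=B=5$ and $\tau=0.1$, the sizes used by Anonymous (2026). It also shows the quadratic exponent $\tau r^2/(2d(1-\tau))$ obtained by extrapolating the long-horizon formula. The entries are evaluations of formulas, not simulations.

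Table 1: Exponents of $\Pr(\mathrm{Reg}_\tau(K)>rK)$, in units of $10^{-4}$.

| Regret per round $r$ | Optimal exponent | Quadratic approximation |
|---|---|---|
| 0.24 | 1.57 | 1.33 |
| 0.48 | 7.86 | 5.33 |
| 0.72 | 25.1 | 12.0 |

Large regret can thus be made exponentially rarer than the tail variance alone suggests.

## 6. Discussion

At high confidence, a single scalar equation determines the minimax CVaR regret, and the leader-follower protocol loses nothing to first order against a central planner.

We have not optimized the constants 8 and 42. Some additive term is necessary: for $M=2$ and $\delta=1/2$, committing to a random pair gives $\mathcal R_\tau=0$, while $V(L)$ has order $\sqrt{K/\tau}$ for large $K$. The algorithm needs to know $K$ and $\delta$. Our results do not give the exact constant at fixed $\delta$ or in expectation. For $\tau>1/2$ and for other spectra, they are sharp only at long horizons.

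## Appendix A. Lower-Bound Proofs

### A.1. Proof of Lemma 1

The function $e^{-D_\beta}$ is positive and strictly concave, with maximum 1 at $q=\tau$. So $D_\beta$ is strictly convex and decreasing on $[0,\tau]$. Put $p=q^\beta\tau^{1-\beta}e^{D_\beta(q)}$, which lies in $[q,\tau]$. Expanding the logarithms gives

$$\beta\,\mathrm{kl}(p',q)+(1-\beta)\,\mathrm{kl}(p',\tau)=\mathrm{kl}(p',p)+D_\beta(q)\qquad\text{for all }p'.$$

This proves the variational formula. The expressions for $\operatorname{logit}p$ and $D_\beta'$ follow by direct computation. Since (3) maximizes a linear function under a convex constraint, $V$ is concave and nondecreasing.

Let $v=\tau(1-\tau)$. On $[q,\tau]$ we have $q(1-q)\le t(1-t)\le v$. Also $\min_p\{(p-q)^2+d(\tau-p)^2\}=d(\tau-q)^2/M$. Hence (2) and the variational formula give

$$\frac{d(\tau-q)^2}{2M^2v}\le D(q)\le\frac{d(\tau-q)^2}{2M^2q(1-q)}.$$

The left inequality yields the upper bound in (4).

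For the lower bound, let $\theta=M\sqrt{2L/(dKv)}$. The left side of (4) equals $\frac{dK}{M\tau}\theta(1-\theta)v$, so we may assume $\theta<1$. Take $q=\tau-\theta(1-\theta)v$. Then $q(1-q)\ge v-(\tau-q)\ge(1-\theta)v$, so $KD(q)\le(1-\theta)L$. This $q$ is feasible in (3) and gives the claim. ∎

### A.2. Proof of Lemma 2

Assume $h<dK/M$, since otherwise the claim is trivial. Let $p$ be the minimizer in Lemma 1 for $\beta=1/M$, and put $k_1=\mathrm{kl}(p,q)$ and $k_2=\mathrm{kl}(p,\tau)$. Then

$$\operatorname{logit}p-\operatorname{logit}q=s,\qquad\operatorname{logit}\tau-\operatorname{logit}p=\frac sd,\qquad D(q)=\frac{k_1+dk_2}M.$$

Draw a uniform pair $I$, hidden from the algorithm. Under $P$, all pairs have failure probability $p$. Under $Q$, pair $I$ has failure probability $q$ and the others have $\tau$.

Let $N$ be the number of plays of $I$ in the $K$ rounds, and let $E=\{N\le K/M+h\}$. Under $Q$, the event $E$ implies the stated regret. By averaging over $I$, it suffices to bound $Q(E)$ from below.

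Under $P$, the pair $I$ is independent of the play, so $\mathbb E_PN=K/M$ and $P(E)>0$. Put $\omega=P(E^c)/P(E)$. Since $N>K/M+h$ on $E^c$,

$$0\le\mathbb E_P[N\mid E]\le\frac KM-h\omega. \tag{8}$$

In particular, $\omega\le K/(dh)$.

Include $I$ in the filtration. Stop when the pairs other than $I$ have received $\lceil dK/M-h\rceil$ plays in total, or at round $K$ if this never occurs. The event $E$ says that it occurs, so $E$ is determined at the stopping time.

Let $\Lambda$ be the stopped log-likelihood ratio of $P$ to $Q$. Let $W$ be the sum of its increments minus their conditional means under $P$. Since $\lceil dK/M-h\rceil\le dK/M$,

$$\Lambda\le Nk_1+\frac{dK}Mk_2+W.$$

Martingale increments are orthogonal, so

$$\mathbb E_PW=0,\qquad\mathbb E_PW^2\le p(1-p)\Big(\frac KMs^2+\frac{dK}M\frac{s^2}{d^2}\Big)=\frac{Kp(1-p)s^2}d.$$

Cauchy–Schwarz, applied to $\mathrm{Cov}_P(W,\mathbb I_E)$, gives $\mathbb E_P[W\mid E]\le\sqrt{\omega\,\mathbb E_PW^2}$. Now $Q(E)=P(E)\,\mathbb E_P[e^{-\Lambda}\mid E]$. By Jensen's inequality and (8),

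$$\begin{aligned}-\log Q(E)&\le\log(1+\omega)+KD(q)-k_1h\omega+\sqrt{\omega\,\mathbb E_PW^2}\\&\le KD(q)+\frac K{dh}+\frac{Kp(1-p)s^2}{4dhk_1}.\end{aligned}$$

It remains to bound $k_1$. The function $b(\theta)=\log(1+e^\theta)$ satisfies $|b'''|\le b''$. Therefore

$$k_1=\int_0^s(s-t)\,b''(\operatorname{logit}p-t)\,dt\ge p(1-p)(e^{-s}-1+s)\ge\frac{p(1-p)s^2}{2+s}.$$

The last step is the inequality $e^{-s}\ge(2-s)/(2+s)$. Substituting this bound proves the lemma. ∎

### A.3. Proof of Theorem 3

Let $q=q_0+7\sqrt{d\tau/K}$. If $q\ge\tau$, then $V(L)\le7\sqrt{dK/\tau}$ and the claim is trivial. Otherwise put $\Delta=1-q/\tau$ and apply Lemma 2 with $h=\sqrt{dK/\tau}/\Delta\ge1$. The regret threshold there is at least $V(L)-8\sqrt{dK/\tau}$.

We have $\Delta\le1$ and $\Delta\le\log(\tau/q)\le2s$. Hence

$$\frac{K(6+s)}{4dh}=\frac{(6+s)\Delta}{4d}\sqrt{\frac{K\tau}d}\le\frac{13s}4\sqrt{\frac{K\tau}d}.$$

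With $p$ as in A.2, we have $q<p\le1/2$, so

$$s=\int_q^p\frac{dt}{t(1-t)}\le\frac{p-q}{q(1-q)}=M|D'(q)|.$$

Convexity of $D$ and $M\le2d$ now give

$$L-KD(q)\ge K\big(D(q_0)-D(q)\big)\ge\frac{K(q-q_0)s}M\ge\frac{7s}2\sqrt{\frac{K\tau}d}.$$

Since $7/2>13/4$, the probability in Lemma 2 exceeds $e^{-L}=\delta$. ∎

### A.4. Proof of Corollary 4

Assume $\sqrt{2L}>12$, since otherwise the claim is trivial. Fix $t\in(0,1/2]$. For $q\le q'\le t$ we have $g(q')-g(q)\ge\phi(t)(q'-q)$. So on the instances of Theorem 3 at level $t$, the spectral regret is at least $t\phi(t)$ times the CVaR regret. By (4) and $8/\sqrt{1-t}\le12$,

$$\mathcal R_\phi(K,\delta)\ge\phi(t)\sqrt{t(1-t)}\sqrt{dK}\,\big(\sqrt{2L}-12\big)-2C_\phi ML.$$

The function $\phi(t)\sqrt{t(1-t)}$ is nonincreasing on $[1/2,1]$, so its supremum over $t\le1/2$ is at least $\sigma$. ∎

## Appendix B. Upper-Bound Proofs

### B.1. Proof of Lemma 5

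Assume $p\ne q$ and $k<\infty$. Let $\theta=|\arcsin\sqrt p-\arcsin\sqrt q|$. Integrating $\phi(t)\le\sigma/\sqrt{t(1-t)}$ gives $|g(p)-g(q)|\le2\sigma\theta$. By Jensen's inequality,

$$k\ge-2\log\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)=-2\log\cos\theta\ge\theta^2.$$

This proves the first bound.

Let $h=|p-q|$, and let $v$ be the minimum of $t(1-t)$ between $p$ and $q$. The maximum there is at most $v+h$, so (2) gives $k\ge h^2/(2(v+h))$. Hence $h\le\sqrt{2kv}+2k$. Almost everywhere on this interval, $\phi\sqrt v\le\sigma$ and $\phi\le C_\phi$. Multiplying the bound on $h$ by the average of $\phi$ over the interval gives the second bound.

The last claim is trivial for $p<q$. For $q<p$ and nonincreasing $\phi$, equation (2) gives

$$(g(p)-g(q))^2=2\int_q^p\phi(t)\big(g(p)-g(t)\big)\,dt\le2\int_q^p\phi(t)^2(p-t)\,dt\le2\sigma^2k.\qquad∎$$

### B.2. Proof of Lemma 6

**Step 1: a maximal inequality.** Fix a pair and drop it from the notation. We claim that, for all real $m>0$ and $t\ge0$,

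$$\Pr\Big(m\sup_{n\ge m}J_n>t\Big)\le2e^{1-t}. \tag{9}$$

Let $Y(y)=m\sup_{n\ge m}\mathrm{kl}(\widehat F_n(y),F(y))$ and $q=F(y)$. If $q\in\{0,1\}$, then $Y(y)=0$ almost surely. Otherwise, let $t>0$.

An upward deviation can make $Y(y)>t$ only if some $p\in(q,1)$ has $m\,\mathrm{kl}(p,q)=t$, and $\widehat F_n(y)>p$ for some $n\ge m$. At that $n$, the likelihood ratio of $\mathrm{Ber}(p)$ to $\mathrm{Ber}(q)$ for the indicators of $\{\text{reward}\le y\}$ is at least $e^t$. This ratio is a nonnegative martingale of mean one, so the event has probability at most $e^{-t}$. Downward deviations are symmetric.

Thus $\Pr(Y(y)>t)\le2e^{-t}$, and $\mathbb E(Y(y)-t)^+\le2e^{-t}$ for $t\ge0$. By Jensen's inequality, $\mathbb E(\int_0^1Y-t)^+\le2e^{-t}$. Markov's inequality gives $\Pr(\int_0^1Y>t+1)\le2e^{-t}$. This proves (9) for $t\ge1$, and (9) is trivial for $t<1$.

**Step 2: peeling.** Define

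$$Z=\sup_{n\ge1}\Big(\sqrt{2nJ_n}-\tfrac52\big(\sqrt{n/n_0}+\sqrt{n_0/n}\big)\Big)^+.$$

We show that $\Pr(Z>t)\le e^{-t^2/2}$ for $t\ge0$. Put $h=\log\frac{t+2}{t+1}\ge\frac1{t+2}$. Cover $(0,\infty)$ by the blocks

$$[n_0e^{2jh},\,n_0e^{2(j+1)h}]\quad\text{and}\quad[n_0e^{-2(j+1)h},\,n_0e^{-2jh}],\qquad j=0,1,\dots$$

On either block with index $j$, the term subtracted in $Z$ is at least $b_j=5\cosh(jh)$. Suppose $\sqrt{2nJ_n}>t+b_j$ for some $n$ in such a block, and let $m$ be its left endpoint. Then

$$\sqrt{2mJ_n}>\frac{t+1}{t+2}(t+b_j)\ge t+\frac{b_j}2.$$

Apply (9) to each block and use $\cosh^2a\ge1+a^2$. This gives

$$\Pr(Z>t)\le4e^{1-25/8}e^{-t^2/2-5t/2}\sum_{j\ge0}e^{-25j^2h^2/8}.$$

The sum is at most $1+\sqrt{2\pi}/(5h)\le2.02+0.51t$, and $4e^{1-25/8}\le0.48$. Since $0.48(2.02+0.51t)\le e^{5t/2}$, the claim follows.

**Step 3: combining the pairs.** We use two standard facts (Boucheron et al., 2013, Theorems 3.20 and 5.6). For a 1-Lipschitz function $f$ of a standard Gaussian vector, $\mathrm{Var}f\le1$ and $\Pr(f>\mathbb Ef+t)\le e^{-t^2/2}$.

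The variables $Z_x$ are independent. By Step 2, each is stochastically dominated by $|G_x|$, where the $G_x$ are independent standard Gaussian vectors in $\mathbb R^2$. Let

$$S=\Big(\sum_{x\ne x^\star}Z_x^2\Big)^{1/2},\qquad f=\Big(Z_{x^\star}^2+\big((S-\sqrt{2d})^+\big)^2\Big)^{1/2}.$$

Since $f$ is nondecreasing in each $Z_x$, we may bound its tail with $Z_x$ replaced by $|G_x|$. Then $S$ and $f$ are 1-Lipschitz in $(G_x)_x$. Also $\mathbb ES\le\sqrt{2d}$, so $\mathbb Ef^2\le2+\mathrm{Var}S\le3$. Hence $f\le\sqrt3+\sqrt{2L}=\sqrt{2L_+}$ with probability at least $1-\delta$.

Return to the original $Z_x$. On this event, take $\zeta_{x^\star}=0$, take $\zeta_x=Z_x\min\{1,\sqrt{2d}/S\}$ for $x\ne x^\star$, and set $\xi_x=Z_x-\zeta_x$. Then $\sum_x\zeta_x^2\le2d$ and $\sum_x\xi_x^2=f^2\le2L_+$. ∎

### B.3. Proof of Lemma 7

For $a\ge0$, let $f_a(s)=\min\{as^2/2,\sqrt2\sigma s\}$ on $[0,\infty)$. This function is nondecreasing and $2\sqrt2\sigma$-Lipschitz, so

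$$f_a(s+s')\le as^2/2+3\sigma s'\qquad(s,s'\ge0). \tag{10}$$

By (1), Lemma 5 and Jensen's inequality,

$$|u(\widehat F_{x,n})-u(x)|\le2\sigma\sqrt{J_n(x)}. \tag{11}$$

**The optimal pair.** In the definition of $\widetilde U_n(x^\star)$, choose first $q=F_{x^\star}(y)$ and then $q=\widehat F_{x^\star,n}(y)$. Together with (11), the two choices give

$$u(x^\star)-\widetilde U_n(x^\star)\le f_{\mu w_n}\big(\sqrt{2J_n(x^\star)}\big).$$

Apply Lemma 6 and (10), and note that $w_n/n=1/(K-n)$. The bonus in (6) absorbs the term $7.5\sigma\sqrt{n_0}/n$. For $1\le n<K$ we obtain

$$u(x^\star)-U_n(x^\star)\le\frac{\kappa K+\mu\xi_{x^\star}^2/2}{K-n}+\frac{7.5\sigma}{\sqrt{n_0}}. \tag{12}$$

**The other pairs.** In (5), take $w=w_n$ and $p=\widehat F_{x,n}(y)$. Choose first $q'=F_x(y)$ and then $q'=p$, and integrate over $y$. Since $w_n/(1+w_n)=n/K$, the two choices and (11) give

$$\widetilde U_n(x)-u(x)\le\frac KnH_\mu(w_n)+f_\mu\big(\sqrt{2J_n(x)}\big).$$

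By admissibility, $KH_\mu(w_n)-n\kappa K/(K-n)\le cK$. Lemma 6 and (10) then yield

$$n\big(U_n(x)-u(x)\big)\le cK+\frac{\mu\xi_x^2}2+\sigma\Big(3\sqrt n\,\zeta_x+\frac{7.5n}{\sqrt{n_0}}+15.5\sqrt{n_0}\Big). \tag{13}$$

**Summation.** The leader and follower together always select a pair of largest index. If the index of $x^\star$ is infinite in every round, then no pair is played twice and the regret is at most $\min\{d,K\}$.

Otherwise, let $v=U_n(x^\star)$ be the smallest index that $x^\star$ has at the start of any round. Every selected pair has index at least $v$. For each $x\ne x^\star$ that is played at least twice, let $n_x$ be its total number of plays minus one. Its last selection shows that $U_{n_x}(x)\ge v$. Moreover $\sum_xn_x\le K-n$.

Charging at most one for the last play of each pair other than $x^\star$, we get

$$\mathrm{Reg}_\phi(K)\le\min\{d,K\}+\big(u(x^\star)-v\big)\sum_xn_x+\sum_xn_x\big(U_{n_x}(x)-u(x)\big).$$

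Insert (12) and (13), whose right sides are nonnegative. We have $K/\sqrt{n_0}=d\sqrt{n_0}=\sqrt{dK}$, and Cauchy–Schwarz gives $\sum_x\sqrt{n_x}\,\zeta_x\le\sqrt{2dK}$. So in both cases,

$$\mathrm{Reg}_\phi(K)\le\min\{d,K\}+K(dc+\kappa)+\mu L_++\big(30.5+3\sqrt2\big)\sigma\sqrt{dK}.$$

Finally, $1=\int_0^1\phi\le\pi\sigma$, so $\min\{d,K\}\le\pi\sigma\sqrt{dK}$. The lemma follows from $30.5+3\sqrt2+\pi<38$. ∎

### B.4. Proof of Lemma 8

If $\mu=0$, then $H_\mu(w)=w/(1+w)$ and both claims hold. Let $\mu>0$.

**Step 1: proof of (7).** The expression in braces in (5) is nonpositive unless $q<\min\{q',\tau\}$. In that case, make three changes in turn:

1. Project $p$ onto $[q,q']$.
2. Replace $p$ and $q'$ by their minima with $\tau$.
3. Translate $q$, $p$ and $q'$ upward together until $q'=\tau$.

None of these changes alters $g(q')-g(q)$, and none increases either divergence. For the translation, this follows from (2), because $t(1-t)$ increases on $[0,1/2]$. So we may take $q\le q'=\tau$. Optimizing over $p$ by Lemma 1 gives (7).

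**Step 2: reduction to one curve.** For $y>0$, let $q(y,w)$ maximize $y(\tau-q)-(1+w)D_\beta(q)$ over $[0,\tau]$. Since $D_\beta$ is strictly convex with $D_\beta'(0+)=-\infty$ and $D_\beta'(\tau)=0$, the maximizer is unique and interior. The maximum is convex in $y$, vanishes at $y=0$, and has derivative $\tau-q(y,w)$. Hence

$$H_\mu(w)=\mu\int_0^{1/(\mu\tau)}\beta\,\big(\tau-q(y,w)\big)\,dy.$$

It suffices to show that the integrand is concave in $w$ for each fixed $y$.

Write $q=q(y,w)$, let $p$ be as in Lemma 1, and put

$$a=-\operatorname{logit}\tau\ge0,\qquad m=m(w)=\operatorname{logit}\tau-\operatorname{logit}p>0.$$

Then $\operatorname{logit}\tau-\operatorname{logit}q=m/\beta$. So the integrand equals $\beta\,Y(m/\beta)$, where

$$Y(t)=\tau-\frac1{1+e^{a+t}}.$$

On $[0,\infty)$, the function $Y$ is concave and increasing, with $Y(0)=0$. Its perspective $\beta Y(m/\beta)$ is therefore jointly concave and nondecreasing in both $\beta$ and $m$. Since $\beta=w/(1+w)$ is concave in $w$, it remains to prove that $m(w)$ is concave.

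**Step 3: the equation of the curve.** Put

$$s=\operatorname{logit}p-\operatorname{logit}q=\frac mw,\qquad T=1-2p=\tanh\frac{a+m}2,\qquad S=\sinh s,\qquad C=\cosh s-1.$$

By Lemma 1, the first-order condition for $q$ is $wG=y$, where

$$G=\frac{p-q}{q(1-q)}=(1-p)(e^s-1)+p(1-e^{-s})=S+TC.$$

Subscripts $s$ denote partial derivatives at fixed $T$, primes denote derivatives in $m$, and dots denote derivatives in $w$. We have

$$T'=\frac1{1+\cosh(a+m)},\qquad T''=-TT',\qquad mT'\le T,\qquad m^2T'\le1. \tag{14}$$

The first inequality holds because $T/T'=\sinh(a+m)\ge m$. The second holds because $1+\cosh m\ge2+m^2/2+m^4/24\ge m^2$.

At fixed $w$, the derivative of $wG$ in $m$ is $G_s+wCT'>0$. So $m(w)$ is smooth by the implicit function theorem. Set $k=s-\dot m$ and $r=\dot m/s$, so that $\dot s=-k/w$ and $w\dot m=rm$. Differentiating $wG=y$ once and then again gives

$$G-kG_s+wCT'\dot m=0, \tag{15}$$

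$$-w(G_s+wCT')\,\ddot m=k^2G_{ss}-2r\,mT'(kS-C)-r^2m^2T'\,TC. \tag{16}$$

**Step 4: the sign of (16).** Equation (15) can be written as $(G_s+wCT')\dot m=sG_s-G$. The right side is nonnegative, because $G$ is convex in $s$ and vanishes at $s=0$. Thus $r\ge0$, and (15) gives $kG_s\ge G$.

Since $G_s=(1-p)e^s+pe^{-s}$, we have $G\ge(1-e^{-s})G_s$. Consequently

$$k\ge1-e^{-s}\ge\tanh\frac s2=\frac CS,\qquad r=1-\frac ks\le1-\frac{1-e^{-s}}s\le\tanh\frac s2.$$

The last inequality is equivalent to $\sinh s\ge s$. In particular, $kS\ge C$, $rS\le C$ and $r\le1$. Also $G_{ss}=\sinh s+T\cosh s\ge Te^s$. By (14), the right side of (16) is at least

$$T\big[e^sk^2-2r(kS-C)-r^2C\big]\ \ge\ Tk\big[e^sk-2rS\big]\ \ge\ Tk\big[e^s-1-2C\big]=Tk(1-e^{-s})\ \ge\ 0.$$

Hence $\ddot m\le0$. ∎

### B.5. Proof of Theorem 9

By Lemma 8, a supporting line exists and lies above $H_\mu\ge0$ on all of $(0,\infty)$. So $c,\kappa\ge0$, and the triple is admissible. Evaluating (7) at $w=1/d$ gives

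$$K(dc+\kappa)=dKH_\mu(1/d)=\max_{0\le q\le\tau}\Big\{\frac{dK}M\Big(1-\frac q\tau\Big)-\mu KD(q)\Big\}.$$

For each $q$, the definition (3) and the choice of $\mu$ give

$$\frac{dK}M\Big(1-\frac q\tau\Big)\le V\big(KD(q)\big)\le V(L_+)+\mu\big(KD(q)-L_+\big).$$

Therefore $K(dc+\kappa)+\mu L_+\le V(L_+)$.

By concavity and (4), we have $V'(t)\le V(t)/t\le\sigma\sqrt{2dK/t}$ for almost every $t>0$. Integrating from $L$ to $L_+$ gives $V(L_+)\le V(L)+\sqrt{12}\,\sigma\sqrt{dK}$. Now apply Lemmas 6 and 7, using $38+\sqrt{12}<42$ and $\sigma\le\tau^{-1/2}$. ∎

### B.6. Proof of Corollary 10

(i) Let $\lambda=K\tau/M$. Passing to subsequences, we may assume that either $\lambda\to\infty$ or $\lambda$ is bounded.

Suppose $\lambda\to\infty$. For each fixed $L_0$, monotonicity of $V$ and (4) eventually give

$$\frac{V(L)}{\sqrt{dK/\tau}}\ge\sqrt{L_0}-2L_0\sqrt{2/\lambda}.$$

So this ratio tends to infinity, and Theorems 3 and 9 give the claim.

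Suppose $\lambda$ is bounded. Fix $\epsilon\in(0,1/2)$, and apply Lemma 2 with $q=\epsilon\tau$ and $h=\epsilon K$, which is eventually at least 1. Taking $p=\tau$ in Lemma 1 gives

$$KD(q)\le\frac KM\,\mathrm{kl}(\tau,q)\le\lambda\log(1/\epsilon).$$

Also $s\le\log(2/\epsilon)$. The probability in Lemma 2 is thus bounded away from zero, and it eventually exceeds $\delta$. Hence, eventually,

$$\mathcal R_\tau(K,\delta)\ge(1-\epsilon)(1-2\epsilon)\frac{dK}M,\qquad(1-\epsilon)\frac{dK}M\le V(L)\le\frac{dK}M.$$

Cycling through the pairs gives $\mathcal R_\tau(K,\delta)\le dK/M+1$. Letting $\epsilon\to0$ proves (i).

(ii) This follows from (i) and (4).

(iii) Fix $\rho>0$ and take $\delta=e^{-\rho K}$. The number $v(\rho)=V(\rho K)/K$ does not depend on $K$. By Theorems 3 and 9, $\mathcal R_\tau(K,\delta)/K\to v(\rho)$.

Let $\rho^\star=D(\tau(1-rM/d))$. Since $D$ is continuous and strictly decreasing, $v(\rho)<r$ for $\rho<\rho^\star$ and $v(\rho)>r$ for $\rho>\rho^\star$. For large $K$, the minimax probability is therefore at most $e^{-\rho K}$ in the first case and at least $e^{-\rho K}$ in the second. ∎

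### B.7. Proof of Corollary 11

In (5), write $g(q')-g(q)=[g(p)-g(q)]+[g(q')-g(p)]$. Bound the first bracket by the risk-averse inequality of Lemma 5, and the second by the inequality involving $C_\phi$. Since $\sup_{k\ge0}\{\sigma\sqrt{2k}-ak\}=\sigma^2/(2a)$ for $a>0$,

$$H_\mu(w)\le\frac w{1+w}\Big(\frac{\sigma^2}{2\mu w}+\frac{\sigma^2}{2(\mu-2C_\phi)}\Big)\le\frac{\sigma^2}{2(\mu-2C_\phi)}=c.$$

So the triple is admissible. With probability at least $1-\delta$, Lemmas 6 and 7 give

$$\mathrm{Reg}_\phi(K)\le\sigma\sqrt{2dKL_+}+2C_\phi L_++38\sigma\sqrt{dK}.$$

The stated bound follows from $\sqrt{2L_+}=\sqrt{2L}+\sqrt3$ and $2L_+\le4L+6$. Combining it with Corollary 4 gives the asymptotic formula. ∎
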